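# The Load of CoDGraD: A Square-Root Law for Topology-Matching Gradient Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CoDGraD algorithm of Atallah, Rahnavard and Sun needs a code that lets every worker recover the global objective function from the coded functions in its own neighborhood. We ask what fraction of the data a worker must hold for such a code to exist. We show that every network with $n$ workers and minimum degree $\delta$ has a code of load $O\big((s+\ln\delta+\sqrt{\ln n})/\delta\big)$ that tolerates $s$ stragglers in each neighborhood. Replication along a domatic partition can require load of order $(\ln n)/\delta$, even without stragglers. Our bound is optimal in the worst case up to a constant factor when $\ln n\le\delta\le n/4$, and up to a factor $O((\ln\ln n)^{3/2})$ for smaller degrees. The worst-case load tends to zero if and only if $\delta/(s+\sqrt{\ln n})\to\infty$.

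## I. Introduction

Many estimation and learning tasks on a network amount to minimizing
$$f(\mathbf x)=\sum_{l=1}^m f_l(\mathbf x),\tag{I.1}$$
where each $f_l$ is determined by one part of the data. In gradient coding, introduced by Tandon, Lei, Dimakis and Karampatziakis [1], worker $i$ differentiates a coded function
$$g_i=\sum_{l=1}^m b(i,l)f_l,\quad 1\le i\le n,\tag{I.2}$$
and so needs every part $l$ with $b(i,l)\ne0$. If a fusion center must recover $\nabla f$ despite $s$ stragglers, the optimal fraction of the data per worker is $(s+1)/n$ [1].

Atallah, Rahnavard and Sun [2] removed the fusion center. Their workers are the vertices of an undirected graph $\mathcal G$, in which $i$ has neighbor set $\mathcal N_i$. The coding matrix $\mathbf B=(b(i,l))$ comes with a decoding matrix $\mathbf A=(a(i,j))$ that *matches the topology*:
$$\mathbf A\mathbf B=\mathbf 1_{n\times m},\qquad a(i,j)=0\ \text{ unless }\ j\in\{i\}\cup\mathcal N_i.\tag{I.3}$$
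Their algorithm, CoDGraD, is
$$\mathbf x_i(k+1)=w_i\sum_j\big\{(a(i,j))_+\,\mathbf y_j^+(k)+(-a(i,j))_+\,\mathbf y_j^-(k)\big\},\tag{I.4}$$
where $\mathbf y_j^\pm(k)=\mathbf x_j(k)\mp\alpha_k\nabla g_j(\mathbf x_j(k))$ and $w_i^{-1}=\sum_j|a(i,j)|$. The analysis in [2] takes the pair $(\mathbf A,\mathbf B)$ as given. Such a pair always exists, since every worker could hold all the data. We ask how much data condition (I.3) really forces on a worker.

Write $\mathbf b_i$ for the rows of $\mathbf B$ and $\operatorname{wt}(\mathbf b)$ for the fraction of nonzero entries of a vector $\mathbf b$. The *load* of $\mathbf B$ is $\max_i\operatorname{wt}(\mathbf b_i)$. Call $\mathbf B$ *$s$-tolerant on $\mathcal G$* if
$$\mathbf 1\in\operatorname{span}\{\mathbf b_j:\ j\in\{i\}\cup(\mathcal N_i\setminus S)\}\tag{I.5}$$
for every $i$ and every $S\subset\mathcal N_i$ with $|S|\le s$. For $s=0$ this says exactly that (I.3) has a solution $\mathbf A$. Let $\Lambda(\mathcal G,s)$ be the infimum of the loads of $s$-tolerant real matrices with any number of columns. Let $\Lambda(n,\delta,s)$ be its maximum over connected graphs with $n$ vertices and minimum degree at least $\delta$.

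The best general bound that we can extract from the literature comes from replication. If the vertices split into $q$ dominating sets, giving one part of the data to each set yields $\Lambda(\mathcal G,0)\le1/q$. Feige, Halldórsson, Kortsarz and Srinivasan [3] proved that such a *domatic partition* exists with $q=\Omega(\delta/\ln\Delta)$, where $\Delta$ is the maximum degree. Hence
$$\Lambda(\mathcal G,0)=O\Big(\frac{\ln\Delta}{\delta}\Big),\qquad \Lambda(n,\delta,0)=O\Big(\frac{\ln n}{\delta}\Big).\tag{I.6}$$
For domatic partitions the factor $\ln n$ is unavoidable; see [3], [4] and Remark III.3.

Several related problems have been studied. Naor and Roth [5] use codes so that every vertex can rebuild a file from its neighborhood. Their cost is the size of a coded symbol, not the number of parts it depends on. Li and Skoglund [6] combine stochastic gradient coding with gossip and do not require local recovery. The papers [7], [8] tune the topology or its weights so that neighborhood averages approximate $\nabla f$. Sarmasarkar, Lalitha and Karamchandani [9] bound the load when a fusion center recovers only part of the sum, and Theorem IV.2 below is a new bound of that kind.

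### A. Objectives and Contributions

Our first result replaces $\ln\Delta$ in (I.6) by $\ln\delta+\sqrt{\ln\Delta}$, and handles stragglers at an additive cost. Our second result shows that the square root is the true order:
$$\Lambda(n,\delta,s)=\Theta\Big(\frac{s+\ln\delta+\sqrt{\ln n}}{\delta}\Big)\quad\text{for }\ \ln n\le\delta\le n/4,\ \ 0\le s\le\delta.\tag{I.7}$$

The third result concerns $\delta<\ln n$, where the second bound in (I.6) says nothing. There we determine $\Lambda(n,\delta,s)$ within a factor $O((\ln\ln n)^{3/2})$. We have not removed that factor, but it does not affect the threshold. Along any sequence with $2\le\delta\le n/4$ and $s\le\delta$,
$$\Lambda(n,\delta,s)\to0\quad\Longleftrightarrow\quad\frac{\delta}{s+\sqrt{\ln n}}\to\infty.\tag{I.8}$$

The term $\sqrt{\ln n}$ cannot be found by counting copies of the data, which is how the lower bound in [1] is proved. The classical random dominating set [10, Ch. 1] contains each vertex with probability at most $(1+\ln(\delta+1))/(\delta+1)$. Placing many small parts on independent such sets puts all the data in every neighborhood at load $O((\ln\delta)/\delta)$. The square root is thus the price of each worker sending a single coded gradient.

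### B. Organization and notations

Section II constructs the code. Section III proves the lower bound in (I.7), and Section IV treats small degrees. Section V concludes, and the propositions are proved in the Appendix.

We write $[m]=\{1,\dots,m\}$, $\nu$ for the uniform distribution on the columns, $\mathbf e_l$ for the unit vectors and $\mathbf 1_T$ for the indicator of $T$. All implied constants are absolute. We use the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ and two standard facts [10].

- *Chernoff bound.* A sum of independent indicators with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$.
- *Local lemma.* Consider finitely many events determined by independent variables. Suppose each has probability at most $p_0$ and shares variables with fewer than $D_0$ others. If $ep_0D_0\le1$, then all of them can be avoided.

## II. A Topology-Matching Coding Scheme of Small Load

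This section is devoted to the upper bound.

**Theorem II.1.** *Let $\mathcal G$ have minimum degree at least $\delta\ge2$ and maximum degree $\Delta$. Set $u=\lceil s+\ln\delta+\sqrt{\ln\Delta}\,\rceil$. Then $\Lambda(\mathcal G,s)\le416\,u/\delta$.*

The idea is as follows. Under a random placement of load about $u/\delta$, a given part is scarce in a given neighborhood with probability $e^{-\Omega(u)}$. A worker can afford to hold $u$ scarce parts itself, and more than $u$ are scarce only with probability $e^{-\Omega(u^2)}$. The difficulty is that this repair changes the one coded function on which the worker's neighbors rely.

The all-ones matrix has load one, so we may assume $\delta\ge400u$. Set
$$d=\lfloor\delta/2\rfloor,\qquad p^{-1}=\lfloor d/(100u)\rfloor,\qquad m=25u/p.$$
Then
$$u\ge6,\qquad pd\ge100u,\qquad p\le400u/\delta,\qquad 4m\le d\le e^u.\tag{II.1}$$
Split $[m]$ into $25u$ groups of size $1/p$. A *random pattern* $R$ consists of one uniform element from each group, chosen independently. For $T\subset[m]$ define
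$$W(T,R)=\operatorname{span}\big(\{\mathbf 1_T\}\cup\{\mathbf e_l:\ l\in R\setminus T\}\big).\tag{II.2}$$
Vectors $\mathbf b_j$ chosen from subspaces $W_j$ are *generic* if every subfamily has the largest rank that such a choice allows. Generic choices form a dense open set.

The next proposition describes what $d$ workers can supply. It is proved in Appendix A.

**Proposition II.2.** *Let $T_1,\dots,T_d\subset[m]$ be fixed sets of size at most $u$, and let $R_1,\dots,R_d$ be independent random patterns. For generic $\mathbf b_j\in W(T_j,R_j)$ and $S\subset[d]$, put $U_S=\operatorname{span}\{\mathbf b_j:j\notin S\}$.*

*(i) With probability at least $1-e^{-4u}$, every generic choice has $\mathbf 1\in U_S$ for all $|S|\le s$.*

*(ii) Suppose all $T_j$ are empty. With probability at least $1-e^{-4u^2}$, there is a set $T$ with $|T|\le u$ such that every generic choice has $\mathbf e_l\in U_S$ for all $l\notin T$ and all $|S|\le s$.*

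*Proof of Theorem II.1.* Call a vertex a *hub* if its degree is at least $(u+1)d$. We assign *panels*, which are sets of $d$ neighbors, according to three cases.

- (a) A vertex with at least $d$ non-hub neighbors gets one panel of non-hubs.
- (b) Any other hub has at least $ud$ hub neighbors. It gets $u$ disjoint panels of hubs.
- (c) Any other non-hub has at least $d$ hub neighbors. It gets one panel of hubs.

First give each hub $j$ the set $T_j=\emptyset$ and a random pattern $R_j$. A vertex of type (b) fails if the conclusion of (i) fails for all of its panels. A vertex of type (c) fails if the conclusion of (ii) fails for its panel. Each failure has probability at most $e^{-4u^2}$ and shares patterns with fewer than $ud\Delta\le ue^{u+u^2}$ others. By the local lemma we can fix the patterns of the hubs so that no failure occurs. For $i$ of type (c), let $T_i$ be the set given by (ii). For the remaining non-hubs, let $T_i=\emptyset$.

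Next draw the patterns of the non-hubs. A vertex of type (a) fails if the conclusion of (i) fails for its panel. This has probability at most $e^{-4u}$. Since non-hubs have degree less than $(u+1)d$, each failure shares patterns with fewer than $(u+1)d^2\le(u+1)e^{2u}$ others. The local lemma again avoids all failures.

Finally choose generic $\mathbf b_i\in W(T_i,R_i)$, with a nonzero coefficient of $\mathbf 1_{T_i}$ whenever $T_i\ne\emptyset$. Vertices of types (a) and (b) satisfy (I.5) by (i). A vertex of type (c) obtains all $\mathbf e_l$, $l\notin T_i$, from its non-straggling neighbors. Its own row then gives $\mathbf 1_{T_i}$, and hence $\mathbf 1$. The load is at most $26u/m=1.04\,p\le416u/\delta$. ∎

**Remark II.3.** If the number of local functions is prescribed and is at least $\delta$, group them into $m$ nearly equal blocks. This at most doubles the load.

**Remark II.4.** The convergence theorems of [2] also assume that the averaging matrix has simple eigenvalue one and all other eigenvalues in the open unit disk. On a connected graph, a small change of (I.4) ensures this without changing $\mathbf B$. For every $j\in\{i\}\cup\mathcal N_i$, add the same positive constant to the weights of $\mathbf y_j^+$ and $\mathbf y_j^-$, and renormalize. The added gradient terms cancel, and the averaging matrix becomes irreducible with positive diagonal.

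## III. Optimality Property of the Coding Scheme

We now show that no coding matrix improves the order in Theorem II.1 when $\delta\ge\ln n$, however many columns it has.

**Theorem III.1.** *There is $c>0$ such that, for $2\le\delta\le n/4$ and $0\le s\le\delta$,*
$$\Lambda(n,\delta,s)\ge c\,\frac{s+\ln\delta+\sqrt{\min(\delta,\ln n)}}{\delta}.$$

As in Zelinka's example [4], we use *two-layer graphs*. More than $\delta$ *servers* form a clique, and every other vertex, called a *client*, is adjacent to exactly $\delta$ servers and to nothing else. Say that a family of vectors *$\varepsilon$-spans* $\mathbf 1$ if some linear combination $\mathbf y$ of it has $\operatorname{wt}(\mathbf 1-\mathbf y)\le\varepsilon$. A client's own row affects few columns. So if $\mathbf B$ satisfies (I.5) and has load at most $\varepsilon$, then
$$\text{the rows of the neighbors of every client }\varepsilon\text{-span }\mathbf 1.\tag{III.1}$$

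The following proposition, proved in Appendix B, produces neighborhoods that violate (III.1). Its proof uses the random contraction idea of Karger [11], which Khanna, Putterman and Sudan [12] adapted to linear codes.

**Proposition III.2.** *Let $U\subset\mathbb R^m$ be a subspace containing $\mathbf 1$, of dimension at most $D$, where $D\ge10$ is an integer. Let $0<\theta\le1/64$, $0<\eta\le1/4$ and $r=\lceil32\theta D\rceil+4$. Let $\mathbf y$ be a random vector in $U$ with $\operatorname{wt}(\mathbf y)\le\eta$. Then there is a subspace $U'\subset U$ that does not $\theta$-span $\mathbf 1$ and satisfies*
$$\Pr(\mathbf y\in U')\ge\max\big(1-2\eta r,\ \tfrac12\,4^{-\eta r}\big).$$

*Proof of Theorem III.1.* It suffices to prove one bound for each of the three terms.

*The term $s$.* Consider a client in any two-layer graph, and an $s$-tolerant matrix of load $\varepsilon$. A column that vanishes in the client's row must be nonzero in at least $s+1$ neighboring rows. Hence $(1-\varepsilon)(s+1)\le\delta\varepsilon$, and
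$$\Lambda(n,\delta,s)\ge(s+1)/(3\delta).\tag{III.2}$$
In particular, we may assume from now on that $\delta$ is large.

For the other two terms, take $2\delta$ servers and give the clients independent uniform neighborhoods. A client avoids a given set of at most $k\le\delta/2$ servers with probability at least $\prod_{i=0}^{k-1}\frac{\delta-i}{2\delta-i}\ge3^{-k}$.

*The term $\ln\delta$.* Let $k=\lfloor(\ln\delta)/4\rfloor$, and let $V_0$ consist of the servers and $2\delta$ fixed clients. The probability that some $k$ vertices of $V_0$ dominate all these clients is at most $(4\delta)^k\exp(-\delta3^{-k})<1$. On a graph where this does not happen, each column is nonzero in more than $k$ of the $4\delta$ rows indexed by $V_0$. So the load exceeds $k/(4\delta)$.

*The square root.* Now let
$$k=\big\lfloor\min\big(\delta/2,\ \log_3(n/(4\delta))\big)\big\rfloor.\tag{III.3}$$
There are at least $2\delta3^k$ clients, and $4^\delta e^{-2\delta}<1$. We can therefore fix a graph in which every set of at most $k$ servers is avoided by some client.

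We claim that $\Lambda(n,\delta,s)\ge\sqrt k/(63\delta)$. For $k<441$ this follows from (III.2). Otherwise set $t=\sqrt k/21\ge1$, and suppose that the load is at most $\varepsilon=t/\delta$. Apply Proposition III.2 to the span of $\mathbf 1$ and the server rows, with $\mathbf y$ a uniform server row, $D=2\delta+1$ and $\theta=\eta=\varepsilon$. Then $r\le101t$, so at most $4\delta\varepsilon r\le404t^2\le k$ server rows lie outside $U'$. Some client has all its neighboring rows in $U'$, which contradicts (III.1).

Since $\sqrt{\min(\delta,\ln n)}=O(\sqrt k+\ln\delta)$, the theorem follows. ∎

Theorems II.1 and III.1 together give (I.7).

**Remark III.3.** For $k\ge1$, the last graph has fewer than $4\delta/k$ disjoint dominating sets. Otherwise two of them would together contain at most $k$ servers, and a client avoiding those servers would have to belong to both. Thus replication along a domatic partition needs load $\Omega((\ln n)/\delta)$ when $\ln n\le\delta\le\sqrt n/4$. For $\delta$ polylogarithmic in $n$ in this range, coding saves a factor of order $\sqrt{\ln n}$.

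## IV. Threshold Property of Topology-Matching Codes

We turn to networks of small minimum degree.

**Theorem IV.1.** *There is $c>0$ such that, for $2\le\delta\le n/4$ and $\beta=\min(1,\sqrt{\ln n}/\delta)$,*
$$\Lambda(n,\delta,0)\ge\frac{c\,\beta}{(\ln(2/\beta))^{3/2}}.$$

With Theorem II.1 and (III.2), this proves (I.8). When $\delta<\ln n$ we have $\beta\ge(\ln n)^{-1/2}$. So Theorems II.1, III.1 and IV.1, with the trivial bound $\Lambda\le1$, determine $\Lambda(n,\delta,s)$ within a factor $O((\ln\ln n)^{3/2})$.

The hard graphs now have far more than $\delta$ servers, whose rows may span a space of very large dimension. Proposition III.2 no longer applies directly. We use the following extremal statement instead.

**Theorem IV.2.** *There are $\varepsilon_0>0$ and $C_0\ge3$ with the following property. Let $\delta^{-1/2}\le\varepsilon\le\varepsilon_0$. Suppose that $\mathbf b_1,\dots,\mathbf b_M\in\mathbb R^m$ have weight at most $\varepsilon$, and that any $\delta$ of them $\varepsilon$-span $\mathbf 1$. Then*
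$$\ln M\le C_0\,\varepsilon^2\delta\,\ln^3(1/\varepsilon).$$

Assume these hypotheses, with $\varepsilon_0$ sufficiently small, and set
$$\gamma=\ln(1/\varepsilon),\qquad j_0=\lceil1000\,\varepsilon\delta\gamma\rceil\le\delta.$$
Since $\varepsilon^2\delta\ge1$,
$$\ln\delta=\ln(\varepsilon^2\delta)+2\gamma\le3\varepsilon^2\delta\gamma^3.\tag{IV.1}$$

Vectors $\mathbf v_1,\dots,\mathbf v_k$ form a *decoding of size $k$* if $\operatorname{wt}(\mathbf 1-\sum_ia_i\mathbf v_i)\le\varepsilon$ for some coefficients $a_i$ that are all nonzero. A distribution $F$ on the row indices $[M]$ is *$j$-hard* if, with probability at least $3/4$, a sequence of $\delta$ independent samples contains no decoding of size at most $j$.

If $\max_iF(i)\le\delta^{-2}$, the sampled indices are distinct with probability at least $1/2$. For such a $j$-hard $F$, the hypothesis therefore gives
$$\Pr(\delta\text{ samples contain a decoding of size}>j)\ge1/4.\tag{IV.2}$$

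Our plan is to find a $j_0$-hard distribution and then double its hardness repeatedly. The two steps are proved in Appendices C and D.

**Proposition IV.3.** *There is a $j_0$-hard distribution $F$ with $\max_iF(i)\le M^{-1}\exp(O(\varepsilon^2\delta\gamma^3))$.*

**Proposition IV.4.** *Let $j_0\le j\le\delta$, and let $F$ satisfy (IV.2). Then there is $X\subset[M]$ with $F(X)\ge\exp(-O(\varepsilon^2\delta\gamma))$ such that no family of at most $2j$ rows indexed by $X$ $\varepsilon$-spans $\mathbf 1$.*

Both theorems now follow quickly.

*Proof of Theorem IV.2.* Start from the distribution of Proposition IV.3. While the current distribution is $j$-hard with $j<\delta$ and has largest mass at most $\delta^{-2}$, condition it on the set $X$ of Proposition IV.4. The result is $\min(2j,\delta)$-hard. As $\delta/j_0\le1/\varepsilon$, there are at most $2\gamma$ steps. So the largest mass stays below $M^{-1}\exp(O(\varepsilon^2\delta\gamma^3))$.

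Inequality (IV.2) is impossible for $j=\delta$. Hence the final distribution has a mass greater than $\delta^{-2}$. Thus $M\le\delta^2\exp(O(\varepsilon^2\delta\gamma^3))$, and (IV.1) completes the proof. ∎

*Proof of Theorem IV.1.* Put $\varepsilon=c_1\beta(\ln(2/\beta))^{-3/2}$. For a sufficiently small constant $c_1$, and all $0<\beta\le1$,
$$\varepsilon\le\min(\beta,\varepsilon_0),\qquad C_0\varepsilon^2\ln^3(1/\varepsilon)<\beta^2/4.$$
If $\varepsilon<\delta^{-1/2}$, then $\varepsilon\le\sqrt{\min(\delta,\ln n)}/\delta$, and Theorem III.1 applies.

Otherwise $(\ln n)/(4\delta)>C_0\varepsilon^2\delta\ln^3(1/\varepsilon)\ge3$. So $M=\lfloor n^{1/(2\delta)}\rfloor$ satisfies
$$\ln M\ge(\ln n)/(4\delta)>C_0\varepsilon^2\delta\ln^3(1/\varepsilon).$$
In particular $M>\delta$ by (IV.1). Since $M+M^\delta\le n$, there is a two-layer graph on $n$ vertices with $M$ servers in which every set of $\delta$ servers is the neighborhood of a client. By (III.1) and Theorem IV.2, it has no code of load at most $\varepsilon$. ∎

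## V. Conclusions

Matching a gradient code to the topology costs a load of order $(s+\ln\delta+\sqrt{\ln n})/\delta$ in the worst case when $\ln n\le\delta\le n/4$. The first term pays for stragglers, the second for placing all the data in every neighborhood, and the third for sending one coded gradient per worker. Without stragglers, coding lowers the minimum degree needed for vanishing load from $\omega(\ln n)$ to $\omega(\sqrt{\ln n})$.

We expect that the logarithmic factor in Theorem IV.1 can be removed, but we have not proved this. Our construction does not control the size of the decoding coefficients, which enters the convergence estimates of [2]. Our lower bounds concern codes of the form (I.2), and not codes that also mix the coordinates of the gradient.

## Appendix

### A. Proof of Proposition II.2

Write $W_j=W(T_j,R_j)$ and $W_J=\sum_{j\in J}W_j$. The defect form of Rado's theorem [13] states that generic vectors $\mathbf b_j\in W_j$, $j\in I$, have rank
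$$\min_{J\subset I}\big(\dim W_J+|I\setminus J|\big).$$
Take $I=[d]\setminus S$ and a minimizing $J$. The vectors indexed by $J$ must then have rank $\dim W_J$, so $W_J\subset U_S$. Also $|I\setminus J|\le m-\dim W_J$.

Put $C=[m]\setminus\bigcup_{j\in J}(R_j\setminus T_j)$, and for $Q\subset[m]$ put
$$\Gamma(Q)=\{j\in[d]:\ R_j\cap(Q\setminus T_j)\ne\emptyset\}.$$
Then
$$\mathbf e_l\in W_J\ \ (l\notin C),\qquad |I\setminus J|\le|C|,\qquad|\Gamma(C)|\le|C|+s.\tag{A.1}$$

We first exclude large $C$. If $|Q|=k\ge2u$, each $j$ lies outside $\Gamma(Q)$ with probability at most $e^{-pk/2}$, independently. Moreover $d-2k\ge d/2$. By (II.1), the probability that some such $Q$ has $|\Gamma(Q)|\le2|Q|$ is at most
$$\sum_{k=2u}^m m^kd^{2k}e^{-pdk/4}\le\sum_{k\ge2u}e^{-22uk}\le e^{-40u^2}.$$
Outside this event, (A.1) and $s\le u$ give, for every $S$,
$$|C|<2u,\qquad|\Gamma(C)|<3u,\qquad|J|\ge d-3u\ge d/2.\tag{A.2}$$

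*Part (ii).* Let $T=\{l:|\Gamma(\{l\})|<3u\}$. By (A.2) it contains $C$, so it remains to bound $|T|$. For a fixed set $Q$ of size $u$, the quantity $\sum_{l\in Q}|\Gamma(\{l\})|$ is a sum of independent indicators, one for each worker and group. Its mean is $pdu\ge100u^2$. Hence $\Pr(|T|\ge u)\le m^ue^{-12u^2}\le e^{-11u^2}$, and (ii) follows.

*Part (i).* Call $Q$ *exposed* if $Q\not\subset T_j$ for at least $d/2$ indices $j$. Let $P$ be the set of $l$ for which $\{l\}$ is not exposed. Double counting gives $|P|\le2u$.

If $C\subset T_j$ for some $j\in J$, then $\mathbf 1=\mathbf 1_{T_j}+\sum_{l\notin T_j}\mathbf e_l\in W_J$. So if $\mathbf 1\notin U_S$, then $C$ is exposed by (A.2). Either $C\subset P$, or $C$ contains an exposed singleton. In both cases $|\Gamma(Q)|<3u$ for an exposed $Q$ that is a singleton or a subset of $P$.

There are at most $m+4^u$ such sets, and they do not depend on the patterns. For each of them, $|\Gamma(Q)|$ is a sum of independent indicators with mean at least $pd/2\ge50u$. The failure probability is therefore at most $(e^u+4^u)e^{-6u}+e^{-40u^2}\le e^{-4u}$. ∎

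### B. Proof of Proposition III.2

Regard each column as a linear functional on $U$. For a sequence $L$ of columns, let $\operatorname{cl}(L)$ be the set of columns in their span. Let $U_L$ be the subspace of $U$ that vanishes on $L$. Call $L$ *bad* if $U_L$ $\theta$-spans $\mathbf 1$.

Draw independent uniform sequences $L$ and $L'$ of lengths $r$ and $8D$. If $L$ is bad, some $\mathbf z\in U$ of weight at most $\theta$ equals one on $L$. This vector vanishes on $L'$ with probability at least $(1-\theta)^{8D}\ge2^{-16\theta D}$, and in that case $L\cap\operatorname{cl}(L')=\emptyset$.

Now expose $L'$ one column at a time. While the closure has measure less than $1/2$, the next column increases the rank with probability greater than $1/2$. The rank never exceeds $D$. Hence
$$\Pr\big(\nu(\operatorname{cl}(L'))<1/2\big)\le\Pr\big(\operatorname{Bin}(8D,1/2)\le D\big)\le(8e)^D2^{-8D}\le2^{-D}.$$
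Since $r\le D$, we get $\Pr(L\cap\operatorname{cl}(L')=\emptyset)\le2^{-D}+2^{-r}\le2^{1-r}$. Comparing the two estimates,
$$\Pr(L\text{ is bad})\le2^{1-r+16\theta D}\le2^{-r/2-1}\le\min\big(\tfrac18,\ \tfrac12\,4^{-\eta r}\big).\tag{B.1}$$

Let $\varphi(L)=\Pr(\mathbf y\in U_L\mid L)$, with $\mathbf y$ independent of $L$. Then $\mathbb E\varphi\ge(1-\eta)^r\ge\max(1-\eta r,4^{-\eta r})$. By Markov's inequality, $\varphi\ge1-2\eta r$ with probability at least $1/2$, so this holds for some $L$ that is not bad. By (B.1), the sequences that are not bad also contribute at least $\frac12 4^{-\eta r}$ to $\mathbb E\varphi$. Take $U'=U_L$, where $L$ maximizes $\varphi$ among them. ∎

### C. Proof of Proposition IV.3

We choose $F$ so that the supports of its samples are hard to predict, and then show that a decoding would predict them. The first step is in the spirit of passing to a spread subfamily [14], and (C.2) is an inequality of entropic independence type [15].

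*Step 1: the distribution.* Let $\xi_i(l)\in\{0,1\}$ indicate that $\mathbf b_i(l)\ne0$. Fix $K>0$. For $\mathbf q\in[0,1]^m$ write $q_l[1]=q_l$ and $q_l[0]=1-q_l$, and set
$$Z(\mathbf q)=\sum_{i=1}^M\prod_{l=1}^m q_l[\xi_i(l)]^{K/m}.$$
Let $\mathbf q$ maximize $Z$, and let $F(i)$ be the $i$-th term divided by $Z(\mathbf q)$. Each term is at most one, and $Z(\varepsilon,\dots,\varepsilon)\ge M\big(\varepsilon^\varepsilon(1-\varepsilon)^{1-\varepsilon}\big)^K\ge Me^{-2K\varepsilon\gamma}$. Thus
$$\max_iF(i)\le e^{2K\varepsilon\gamma}/M.\tag{C.1}$$

We have $q_l=F\{i:\xi_i(l)=1\}$. This is immediate if $q_l\in\{0,1\}$, and it follows from $\partial Z/\partial q_l=0$ otherwise. In particular $\nu\{l:q_l>1/2\}\le2\varepsilon$.

Let $\phi_l:\{0,1\}\to(0,\infty)$ satisfy $q_l\phi_l(1)+(1-q_l)\phi_l(0)=1$. With $q_l'=q_l\phi_l(1)$, maximality gives
$$\mathbb E_{i\sim F}\prod_l\phi_l(\xi_i(l))^{K/m}=Z(\mathbf q')/Z(\mathbf q)\le1.\tag{C.2}$$

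*Step 2: a bet on each column.* Let $\mathbf v_1,\dots,\mathbf v_k$ be rows sampled independently from $F$. Put $h_l=\min(k,\lfloor1/q_l\rfloor)$, with $h_l=k$ if $q_l=0$, and put $k_l=k-h_l$. Define
$$\mathbf c_l=(\mathbf v_1(l),\dots,\mathbf v_{k_l}(l),0,\dots,0,1)\in\mathbb R^{k+1},\qquad H_l=\#\{i>k_l:\mathbf v_i(l)\ne0\}.$$

Fix a set $L_0$ of columns. Let $\sigma_l=1$ if $\mathbf c_l\in\operatorname{span}\{\mathbf c_{l'}:l'\in L_0,\ k_{l'}\le k_l\}$, and let $\sigma_l=0$ otherwise. Note that $\sigma_l$ is determined by $\mathbf v_1,\dots,\mathbf v_{k_l}$. Let $\pi_l$ be the mass that $\operatorname{Bin}(h_l,q_l)$ gives to the value $\sigma_l$, and set
$$\Phi_l=1+\tfrac12\big(\pi_l-1_{\{H_l=\sigma_l\}}\big)\ge\tfrac12.$$

The martingale $\Phi_{l,i}=\mathbb E(\Phi_l\mid\mathbf v_1,\dots,\mathbf v_i)$ equals one for $i\le k_l$. Given $\mathbf v_1,\dots,\mathbf v_{i-1}$, the ratio $\Phi_{l,i}/\Phi_{l,i-1}$ is positive, has mean one, and depends only on whether $\mathbf v_i(l)\ne0$. Applying (C.2) $k$ times gives $\mathbb E\prod_l\Phi_l^{K/m}\le1$. Hence, for each fixed $L_0$,
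$$\Pr\Big(\frac1m\sum_l\ln\Phi_l\ge\frac1{20}\Big)\le e^{-K/20}.\tag{C.3}$$

*Step 3: a decoding wins the bets.* Suppose that $\mathbf v_1,\dots,\mathbf v_k$ form a decoding with coefficients $a_i\ne0$. Let
$$P=\Big\{l:\ \sum_{i\le k_l}a_i\mathbf v_i(l)=1\Big\}=\{l:\ \mathbf c_l\perp(a_1,\dots,a_k,-1)\}.$$
Draw a sequence $L$ of $100k$ independent uniform columns, and take $L_0=L\cap P$. Then $\sigma_l=1$ implies $l\in P$.

The converse holds for most columns, by a standard sampling argument (compare [16]). Among $100k+1$ sampled columns, consider those $l\in P$ whose vector is not spanned by the vectors of the other sampled $l'\in P$ with $k_{l'}\le k_l$. Sorting by $k_l$ shows that these vectors are linearly independent, so there are at most $k$ of them. By exchangeability, $\mathbb E_L\,\nu\{l\in P:\sigma_l=0\}\le1/100$. Thus this measure is at most $1/50$ for at least half of all $L$. Fix such an $L$.

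Call $l$ *regular* if $\sum_ia_i\mathbf v_i(l)=1$, $q_l\le1/2$ and $\sigma_l=\mathbf 1_P(l)$. The other columns have measure at most $3\varepsilon+1/50\le1/20$. For regular $l$ there are two cases.

- If $\sigma_l=0$, the terms with $i>k_l$ have a nonzero sum, so $H_l\ne0$. Here $\pi_l=(1-q_l)^{h_l}\ge1/4$.
- If $\sigma_l=1$, those terms sum to zero, so $H_l\ne1$. Here $k_l>0$, so $h_l=\lfloor1/q_l\rfloor\ge2$ and $\pi_l=h_lq_l(1-q_l)^{h_l-1}\ge2/(3e)>1/5$.

In both cases $\Phi_l\ge1.1$. Since $0.95\ln1.1-0.05\ln2>1/20$, the event in (C.3) occurs. Each $L$ has at most $2^{100k}$ subsets $L_0$. Averaging over $L$, we obtain
$$\Pr(\mathbf v_1,\dots,\mathbf v_k\text{ form a decoding})\le2^{100k+1}e^{-K/20}.$$

A sequence of $\delta$ samples has at most $(e\delta/j_0)^{j_0}\le(e/\varepsilon)^{j_0}$ subfamilies of size at most $j_0$. So $F$ is $j_0$-hard for some $K=O(j_0\gamma)=O(\varepsilon\delta\gamma^2)$. Now apply (C.1). ∎

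### D. Proof of Proposition IV.4

We show that large decodings force many rows to lie very close to one subspace of dimension at most $2\delta$. Proposition III.2 is then applied to that subspace.

Set $\tau=\lfloor j/(8\varepsilon)\rfloor$, $\tau'=\tau-2\delta$ and $\kappa=\lfloor j/(8\gamma)\rfloor$. From $1000\varepsilon\delta\gamma\le j\le\delta$ and $\varepsilon\delta\ge1$ we get
$$\delta\ge\kappa\ge\frac{j}{16\gamma}\ge62\varepsilon\delta,\qquad\tau'\ge\frac{j}{16\varepsilon}\ge62\delta\gamma,\tag{D.1}$$
and
$$\sum_{i\le\kappa}\binom{2\delta}{i}\le\Big(\frac{2e\delta}{\kappa}\Big)^\kappa\le e^{\gamma\kappa}\le2^{j/4},\qquad\binom{\tau}{2\delta}\le e^{2\gamma\delta}.\tag{D.2}$$

*Step 1: many dependencies on sampled columns.* Independently draw rows $\mathbf v_1,\dots,\mathbf v_{2\delta}$ from $F$, a sequence $L$ of $\tau$ uniform columns, and a uniform $\delta$-subset $I$ of $[2\delta]$. Let
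$$\mathcal K=\Big\{\mathbf a\in\mathbb R^{2\delta}:\ \sum_ia_i\mathbf v_i\text{ is constant on }L\Big\}.$$
A given decoding is exact on $L$ with probability at least $(1-\varepsilon)^\tau\ge2^{-j/4}$. So, by (IV.2), with probability at least $2^{-j/4}/4$ the space $\mathcal K$ contains a vector whose support lies in $I$ and has more than $j$ elements.

The zero set of a vector in $\mathcal K$ is determined by a basis of the coordinate functionals on $\mathcal K$ that vanish at it. If $\dim\mathcal K\le\kappa$, there are therefore at most $2^{j/4}$ supports, by (D.2). Each support of size greater than $j$ lies in $I$ with probability at most $2^{-j}$. Hence
$$\Pr(\dim\mathcal K>\kappa)\ge2^{-j/4}/4-2^{-3j/4}\ge2^{-j}.$$

On this event, some $\kappa$ of the rows are spanned on $L$ by $\mathbf 1$ and the remaining rows. By symmetry and (D.2), the last $\kappa$ rows have this property with probability at least $4^{-j}$. Fix values of the first $2\delta-\kappa$ rows for which the conditional probability is at least $4^{-j}$. Let $U$ be the span of these rows and $\mathbf 1$, so that $\dim U\le2\delta$.

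Put $\psi(L)=F\{i:\mathbf b_i|_L\in U|_L\}$. Then $\mathbb E\psi^\kappa\ge4^{-j}$. Jensen's inequality and (D.1) give
$$\mathbb E\psi^\delta\ge4^{-j\delta/\kappa}\ge e^{-23\gamma\delta}.\tag{D.3}$$

*Step 2: approximation on half of the columns.* Take closures with respect to $U$, as in Appendix B. Every $L$ has $2\delta$ entries whose closure contains all of $L$. By symmetry, (D.2) and (D.3), we can fix the first $2\delta$ entries $L_0$ so that, with $Y_0=\operatorname{cl}(L_0)$,
$$\mathbb E\big[\psi(L)^\delta\,1_{\{L\subset Y_0\}}\mid L_0\big]\ge e^{-25\gamma\delta}.$$

For each $i$, choose $\mathbf y_i\in U$ that agrees with $\mathbf b_i$ on $L_0$, or put $\mathbf y_i=0$ if there is none. Let $A_i=\{l:\mathbf b_i(l)=\mathbf y_i(l)\}$. Two vectors of $U$ that agree on $L_0$ agree on $Y_0$. So $L\subset Y_0$ and $\mathbf b_i|_L\in U|_L$ imply $L\subset A_i$. For independent indices $i_1,\dots,i_\delta$ drawn from $F$, the sets $Y_h=Y_0\cap A_{i_1}\cap\dots\cap A_{i_h}$ therefore satisfy
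$$\mathbb E\,\nu(Y_\delta)^{\tau'}\ge e^{-25\gamma\delta}.\tag{D.4}$$

We claim that some set $Y$ with $\nu(Y)\ge1/2$ has
$$\mathbb E_{i\sim F}\,\nu(A_i\mid Y)^{\tau'}\ge e^{-26\gamma}.\tag{D.5}$$
If not, $\mathbb E[\nu(Y_h)^{\tau'}1_{\{\nu(Y_h)\ge1/2\}}]$ is multiplied by at most $e^{-26\gamma}$ each time $h$ increases by one. By (D.1), the left side of (D.4) is then at most $e^{-26\gamma\delta}+2^{-\tau'}<e^{-25\gamma\delta}$, a contradiction.

Let $X_0=\{i:\nu(A_i\mid Y)^{\tau'}\ge e^{-27\gamma}\}$. By (D.5), $F(X_0)\ge e^{-26\gamma}-e^{-27\gamma}\ge e^{-27\gamma}$. For $i\in X_0$, the vectors $\mathbf b_i$ and $\mathbf y_i$ differ on a fraction of $Y$ that is at most
$$27\gamma/\tau'\le432\,\varepsilon\gamma/j\le\varepsilon.\tag{D.6}$$
In particular $\mathbf y_i|_Y$ has weight at most $3\varepsilon$.

*Step 3: excluding decodings of size at most $2j$.* Apply Proposition III.2 to $U|_Y$ and the random vector $\mathbf y_i|_Y$, where $i$ is drawn from $F$ conditioned on $X_0$. Take $D=2\delta$, $\eta=3\varepsilon$ and $\theta=900\varepsilon\gamma$, so that $r=O(\varepsilon\delta\gamma)$. Let $U'$ be the resulting subspace and $X=\{i\in X_0:\mathbf y_i|_Y\in U'\}$. Since $\varepsilon^2\delta\ge1$,
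$$F(X)\ge\tfrac12\,e^{-27\gamma}\,4^{-3\varepsilon r}\ge\exp(-O(\varepsilon^2\delta\gamma)).$$

By (D.6), a combination of at most $2j$ rows indexed by $X$ differs from a vector of $U'$ on at most a fraction $864\varepsilon\gamma$ of $Y$. It therefore differs from $\mathbf 1$ on more than a fraction $36\varepsilon\gamma$ of $Y$. As $\nu(Y)\ge1/2$, this is more than a fraction $\varepsilon$ of all columns. ∎
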